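# Local Nearest Centroid Classification in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample error of the *local nearest centroid* classifier. This classifier finds the $k$ nearest neighbors of a test sample, represents each class among them by its most central member, and returns the class of the closest representative. It never counts votes, and in a fixed dimension $d\ge5$ large neighborhoods reduce it to the 1-NN rule. We show that it nevertheless approaches the Bayes error as $d$ grows, provided $k$ lies in a narrow window. For $G$ classes, this happens uniformly over all distributions with a density if and only if $(G/2-o(1))\,d/\log d\le k=o(d)$. For two classes, the worst-case error in the interior of the window is that of a majority vote of $d/k$ neighbors. The best neighborhood size is asymptotic to $d/\log d$, and its excess error is $(0.1699\ldots+o(1))/\sqrt{\log d}$. The results hold for every power of the Euclidean distance. On the sphere, the effect already appears with $d$ training samples.

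## 1. Classification by Local Centroids

When only pairwise similarities are available, samples cannot be averaged, so a class prototype is usually chosen from the training set. Let $\mathcal X_g$ be the set of class $g$ samples among the $k$ training samples most similar to a test sample $x$. The local nearest centroid classifier is

$$\mu_g=\arg\max_{\mu\in\mathcal X_g}\sum_{z\in\mathcal X_g}s(z,\mu),\qquad \hat y=\arg\max_{g:\,\mathcal X_g\neq\emptyset}s(x,\mu_g),\tag{1}$$

with ties broken uniformly at random. The centroid $\mu_g$ is also called a medoid.

This rule underlies local similarity discriminant analysis (local SDA) and is one of the baselines against which local SDA was tested [Cazzanti & Gupta, 2007]. In the simulations of that paper it stays close to k-NN, with 1.61% error against 1.49% for 200 features. Yet it is not clear why (1) should tolerate overlapping classes. In a very small neighborhood all classes have nearly the same shape and differ only in frequency. Local SDA uses the frequencies through its class priors, while (1) appears to discard them. Can the centroids alone tell which class is the most frequent?

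In this paper we show that they can, because they are chosen imperfectly. In high dimensions the centroid of $m$ samples generally misses the sample nearest the center of the neighborhood, and it misses by more when $m$ is smaller. This penalizes the rarer classes. If $k$ is too large, every class finds its best sample and the penalty vanishes. If $k$ is too small, the penalty saturates and is lost in the noise. Table 1 summarizes the outcome.

*Table 1.* Large-sample behavior of (1) for two classes as $d\to\infty$. Here $\delta>0$ is fixed and $c_*\approx0.17$.

| Neighborhood size | Behavior | Worst-case excess error |
|---|---|---|
| $k\le(1-\delta)d/\log d$ | noisy choice among the classes present | bounded away from 0 |
| $(1+\delta)d/\log d\le k\ll d$ | majority vote of $d/k$ neighbors | $\sim c_*\sqrt{k/d}$ |
| $k\gg d$ | 1-NN | bounded away from 0 |

Earlier work is reviewed in Section 2. In Section 3 we find the distribution of a local centroid's distance from the test sample. Section 4 derives the error rates, and Section 5 treats fixed dimensions. We end with some open questions.

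## 2. Prior Research in Centroid-based Classification

Centroids of the form (1) were used as global class prototypes in [Weinshall et al., 1999]. A local classifier based on arithmetic means was studied in [Mitani & Hamamoto, 2006]. It takes the same number of neighbors from every class, so the effect studied here does not arise. The consistency theorem of [Cazzanti & Gupta, 2007] concerns local SDA when the test sample is an atom. There the centroids eventually coincide with the test sample and the priors make the decision. We know of no previous calculation of the limiting error of (1).

Voting rules are well understood. We follow [Cover & Hart, 1967] in first letting the number of training samples tend to infinity with $k$ fixed. In that limit, the two-class $K$-NN rule has worst-case excess error asymptotic to $c_*/\sqrt K$ [Devroye, 1981], where

$$c_*=\max_{u>0}u\,\bar\Phi(u)=0.1699\ldots$$

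and $\bar\Phi=1-\Phi$ is the standard normal tail.

The closest idea to ours comes from classification with few samples in high dimensions. The squared distance to a sample mean contains a term proportional to $d/m$, which favors the larger class [Hall et al., 2005]. That term is usually regarded as a bias to be removed [Hall & Pham, 2010]. A medoid involves no averaging, but we find that selecting it creates a similar term, and only for a limited range of $m$.

Upper bounds on the distance from a medoid to the center of a ball appear in work on clustering [Nellore & Ward, 2015, Del Pia & Ma, 2021]. Comparing two classes requires the distribution of that distance. We reduce it to a concomitant of a maximum, and we use the standard Gaussian decomposition of concomitants [David & Galambos, 1974] in Section 4.3. The saturation at small $m$ is an instance of the freezing transition of the random energy model [Derrida, 1981].

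## 3. The Depth of a Local Centroid

Throughout, $s(x,z)=-|x-z|^q$ for a fixed $q>0$, where $|\cdot|$ is the Euclidean norm. The number of classes $G\ge2$ is fixed, and implied constants may depend on $q$ and $G$. The $n$ training pairs and the test pair $(X,Y)$ are independent and identically distributed. Except in Section 4.3, $X$ has a density $f$ on $\mathbb R^d$. Write $\eta_g(x)=P(Y=g\mid X=x)$, and let $L^*$ be the Bayes error. No smoothness is assumed.

### 3.1. The Limiting Neighborhood

Draw $k$ points independently and uniformly from the unit ball, and label them independently according to a probability vector $p$. Let $P_g(p)=P_g(p;d,k)$ be the probability that (1) assigns the origin to class $g$.

**Lemma 1:** For fixed $d$ and $k$, the error probability of (1) converges as $n\to\infty$ to

$$L(d,k)=1-\mathbb E\sum_g\eta_g(X)P_g(\eta(X)).\tag{2}$$

**Proof:** Almost every test sample $x$ has $f(x)>0$ and is a Lebesgue point of every $f\eta_g$. Condition on the distance $r$ to its $(k+1)$th neighbor. The $k$ nearest neighbors, taken in random order, are then independent. After translation and scaling, each has a position and label with joint density proportional to $(f\eta_g)(x+rz)$ on $|z|\le1$. Since $r\to0$, this law converges in total variation to that of a uniform point with an independent label drawn from $\eta(x)$. Rule (1) is invariant under translation and scaling, so dominated convergence gives (2). ∎

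Define the *depth* of a point $Z$ in the unit ball as $E=-d\log|Z|$. For uniform $Z$, the depth is standard exponential and independent of the direction $Z/|Z|$. Let $D_m$ be the depth of the centroid of $m$ uniform points. Given the class counts $m_g$, rule (1) returns the class with the largest of the independent variables $D_{m_g}$.

### 3.2. A Gaussian Approximation

Let $\tau=\sqrt{d/m}$. Take independent standard exponentials $E_1,\dots,E_m$ and standard normals $N_1,\dots,N_m$, and define

$$V_i=E_i+\tau N_i,\qquad I=\arg\max_iV_i,\qquad D_m^*=E_I.\tag{3}$$

We will show that $D_m^*$ can replace $D_m$. The first step removes the dependence between the total similarities of different points. Write $\ell=\log m$ and $\varepsilon=\ell^2(m^{-1/2}+d^{-1/2})$.

**Lemma 2:** Fix $C$. Let $m$ and $d$ be sufficiently large, with $\ell\le d^{1/20}$. Let $U_1,\dots,U_m$ be independent uniform unit vectors in $\mathbb R^d$, and put

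$$\xi_{ij}=\alpha_{ij}/d+r_ir_j\,U_i\cdot U_j,$$

where $\alpha_{ij}$ and $r_i$ are numbers with $|\alpha_{ij}|\le C\ell$ and $|1-r_i|\le C\ell/d$. Then there are a number $B$ and, on an enlarged probability space, independent standard normals $N_i$ such that with probability $1-O(1/m)$, for all $i$,

$$-\frac{2d}{qm}\sum_{j\ne i}(1-\xi_{ij})^{q/2}=B+\frac1m\sum_{j\ne i}\alpha_{ij}+\tau N_i+O((1+\tau)\varepsilon).\tag{4}$$

**Proof:** Each tail estimate below fails with probability $O(m^{-3})$ for a suitable implied constant. We may therefore use it for all indices at once.

We have $U_i\cdot U_j=O(\sqrt{\ell/d})$, and hence $\xi_{ij}=O(\sqrt{\ell/d})$. Expand

$$-\tfrac2q(1-\xi)^{q/2}=-\tfrac2q+\xi+\tfrac{2-q}4\xi^2+O(|\xi|^3).$$

The cubic term contributes $O(\ell^{3/2}/\sqrt d)$ to (4). For the quadratic term, $d\xi_{ij}^2=d(U_i\cdot U_j)^2+O(\ell^{3/2}/\sqrt d)$. Given $U_i$, the variables $d(U_i\cdot U_j)^2$ are independent, have mean one, and are uniformly subexponential. By Bernstein's inequality the quadratic term contributes a constant plus $O(\varepsilon)$. It remains to prove

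$$\tau\sum_{j\ne i}r_ir_j\,U_i\cdot U_j=N_i+O(\varepsilon).\tag{5}$$

Write $U_i=Q_i/|Q_i|$ with independent standard Gaussian vectors $Q_i$. Then $|Q_i|^2=d+O(\sqrt{d\ell})$. Thus $r_iU_i=(1+\delta_i)Q_i/\sqrt d$, where $\delta_i=O(\sqrt{\ell/d})$ is a function of $|Q_i|$. The left side of (5) equals

$$\frac{1+\delta_i}{\sqrt{md}}\Big(\sum_{j\ne i}Q_i\cdot Q_j+\sum_{j\ne i}\delta_j\,Q_i\cdot Q_j\Big).$$

Given $Q_i$ and all the norms, the terms of the second sum are independent, centered, and subgaussian with scale $O(\sqrt\ell)$. That sum is therefore $O(\ell\sqrt m)$.

For the first sum, let $S=\sum_jQ_j$. The residuals $Q_i-S/m$ are independent of $S$. Their projections on $S/|S|$ are distributed as $m$ independent standard normals minus their average. Adding to each projection the same independent variable $\bar N\sim\mathcal N(0,1/m)$ gives independent standard normals $N_i$, and

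$$\sum_{j\ne i}Q_i\cdot Q_j=|S|(N_i-\bar N)+|S|^2/m-|Q_i|^2.$$

Now $|S|^2/m=d+O(\sqrt{d\ell})$, $N_i=O(\sqrt\ell)$ and $\bar N=O(\sqrt{\ell/m})$. Substitution gives (5). ∎

**Lemma 3:**

(a) For $d\ge5$, the centroid of $m$ uniform points is the deepest of them, except with probability $O(d\,m^{-1/20})$.

(b) The total variation distance between $D_m$ and $D_m^*$ is $O(m^{-1/3}+d^{-1/3})$.

**Proof:** (a) Let $h(|z|)=\mathbb E|z-Z|^q$ for uniform $Z$. Its Laplacian in $z$ is $q(q+d-2)\,\mathbb E|z-Z|^{q-2}$. For $|z|\le1$, the distance $|z-Z|$ lies in $[1/2,2]$ with probability at least $1/4$. So the Laplacian is at least $cd$, where $c>0$ depends only on $q$, and the divergence theorem gives $h'(r)\ge cr$.

Let $r_1<r_2$ be the two smallest norms, and let $W$ be the difference of the corresponding depths. Then $W$ is standard exponential, and

$$h(r_2)-h(r_1)\ge c(r_2^2-r_1^2)/2\ge c\,r_1^2W/d.$$

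Except with probability $m^{-0.1}$, all depths are at most $1.1\ell$, so $r_1^2\ge m^{-0.44}$. By Hoeffding's inequality, with probability $1-O(1/m)$ every average $\frac1{m-1}\sum_{j\ne i}|Z_i-Z_j|^q$ is within $O(\sqrt{\ell/m})$ of $h(|Z_i|)$. On these events the deepest point is the centroid unless $W=O(d\sqrt\ell\,m^{-0.06})$. This proves (a).

(b) We may assume that $m$ and $d$ are large. Except with probability $O(1/m)$, we have $E_i\le2\ell$ and $|N_i|\le2\sqrt\ell$ for all $i$.

Suppose first that $\ell>d^{1/20}$. The index $I$ selects the deepest point unless $W\le4\tau\sqrt\ell$. Together with (a), this bounds the distance by $O(d\,m^{-1/20})=O(d^{-1/3})$.

Now suppose $\ell\le d^{1/20}$, and condition on the depths. We have $|Z_i-Z_j|^2=2(1-\xi_{ij})$ with

$$r_i=|Z_i|,\qquad\alpha_{ij}=e_i+e_j,\qquad e_i=d(1-r_i^2)/2=E_i+O(\ell^2/d).$$

The quantity $\frac1m\sum_{j\ne i}\alpha_{ij}$ equals $E_i+O(\varepsilon)$ plus a term common to all $i$. By Lemma 2, outside an event of probability $O(1/m)$, the centroid is $Z_I$ unless the two largest $V_i$ differ by $O((1+\tau)\varepsilon)$.

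To bound the probability of a gap below $\gamma$, condition on everything except $E_i$. Index $i$ leads when $E_i$ exceeds some threshold $v$, and leads by at most $\gamma$ when $E_i\in(v,v+\gamma]$. The hazard rate of $E_i$ is at most one, so the second event has at most $\gamma$ times the probability of the first. Summing over $i$ gives the bound $\gamma$.

The same argument applies to $N_i$, whose hazard rate is $O(\sqrt\ell)$ below $2\sqrt\ell$. It gives the bound $O(\gamma\sqrt\ell/\tau+1/m)$. Use the first bound if $\tau\le1$ and the second otherwise. The distance is then $O(\varepsilon\sqrt\ell)=O(m^{-1/3}+d^{-1/3})$. ∎

### 3.3. Three Regimes

Define

$$a=\sqrt{2\log m},\qquad\beta=a-\tau,\qquad\Delta=\log m-\frac d{2m}=\frac{\beta(a+\tau)}2.$$

In $\Delta$, the term $\log m$ is the typical depth of the deepest point, and $d/(2m)$ is the penalty described in Section 1. Write $\mathcal N^+$ for a normal law conditioned to be positive.

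We will use an exchange inequality. Suppose $\sigma>\sigma'>0$, and that two indices $i,j$ satisfy $u_i+\sigma N_i\ge u_j+\sigma N_j-\gamma$ and $u_j+\sigma'N_j\ge u_i+\sigma'N_i-\gamma$. Multiplying these by $\sigma'$ and $\sigma$ respectively and adding gives

$$u_i\le u_j+\gamma\,\frac{\sigma+\sigma'}{\sigma-\sigma'}.\tag{6}$$

**Lemma 4:** In (a)–(c), let $m\to\infty$ while $d$ varies arbitrarily.

(a) If $\beta\to\infty$, then $\Delta/(1+\tau)\to\infty$, and there is a coupling under which $D_m^*=\Delta+\Lambda+\tau N$ with probability tending to one. Here $\Lambda$ converges in law to a standard Gumbel variable, and $N$ is an independent standard normal.

(b) If $\beta\to b\in\mathbb R$, then $D_m^*/\tau$ converges in law to $\mathcal N^+(b,1)$.

(c) If $\beta\to-\infty$, then $(1-a/\tau)D_m^*$ converges in law to a standard exponential.

(d) If $0\le y\le\Delta$, then $P(|D_m^*-\Delta|\ge2y)\le3e^{-y}+3\bar\Phi(y/\tau)$.

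(e) For fixed $d$, the variable $D_m^*$ is stochastically increasing in $m$.

**Proof:** Let $M=\max_iV_i$ and $\Lambda=M-\log m-\tau^2/2$. Given $M$, the density of $D_m^*$ at $u>0$ is proportional to $\exp(-u-(M-u)^2/2\tau^2)$. Hence

$$D_m^*\mid M\ \sim\ \mathcal N^+(M-\tau^2,\tau^2)=\mathcal N^+(\Delta+\Lambda,\tau^2).\tag{7}$$

This family has a monotone likelihood ratio, so it is stochastically increasing in $M$. Also, $P(V_1>v)=\mathbb E\min(1,e^{\tau N_1-v})$, which gives

$$e^{-y}\,\Phi\Big(\frac{\Delta+y}\tau\Big)\le m\,P\big(V_1>\log m+\tau^2/2+y\big)\le e^{-y}.\tag{8}$$

(a) The formula for $\Delta$ shows that $\Delta/(1+\tau)\to\infty$. Then (8) gives $P(\Lambda\le y)\to\exp(-e^{-y})$, and the conditioning in (7) removes a vanishing probability.

(b), (c) Here $\beta$ is bounded above. We claim that $M/\tau=a+o_P(1)$. The lower bound holds because $M/\tau\ge\max_iN_i$. For the upper bound let $\sigma=\min(a,\tau)$, so that $\sigma\to\infty$ and $a-\sigma$ is bounded. The upper bound in (8), with $\sigma$ in place of $\tau$, gives

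$$\frac M\tau\le\frac{\max_i(E_i+\sigma N_i)}\sigma\le\frac{a^2+\sigma^2+O_P(1)}{2\sigma}=a+o_P(1).$$

By (7), $D_m^*/\tau$ has conditional law $\mathcal N^+(\beta+o_P(1),1)$. This proves (b). For $b<0$, multiplying an $\mathcal N^+(b,1)$ variable by $|b|$ gives a density proportional to $\exp(-u-u^2/2b^2)$. Since $|\beta|/\tau=1-a/\tau$, part (c) follows.

(d) By (8), $P(\Lambda>y)\le e^{-y}$ and $P(\Lambda<-y)\le\exp(-e^y/2)\le2e^{-y}$. When $|\Lambda|\le y$, the conditioning event in (7) has probability at least $1/2$. So the conditioning at most doubles the upper tail, and it only reduces the lower tail.

(e) Increasing $m$ with $\tau$ held fixed increases $M$, and so stochastically increases $E_I$ by (7). Decreasing $\tau$ with $m$ held fixed cannot decrease $E_I$, by (6) with $\gamma=0$. ∎

Applying (a)–(c) along subsequences shows that

$$D_m^*=\max(\Delta,0)+O_P(\tau)\qquad\text{whenever }m,\tau\to\infty.\tag{9}$$

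## 4. Error Rates

Let $R(d,k)$ be the supremum of $L(d,k)-L^*$ over all $G$-class problems with a density on $\mathbb R^d$. By Lemma 1, and because $\eta$ may be constant,

$$R(d,k)=\sup_p\sum_g\big(\max_hp_h-p_g\big)P_g(p).$$

We now let $d\to\infty$ with $k=k(d)$. A subscript $g$ on $a,\tau,\beta,\Delta$ or $D^*$ means evaluation at $m=m_g$. Lemmas 3 and 4 are applied conditionally on the counts. By the subsequence principle, their hypotheses need only hold in probability.

### 4.1. The Window of Neighborhood Sizes

**Theorem 1:** Fix $p$ with largest entry $p_1$, and omit any class with $p_g=0$. Suppose that $k\to\infty$, $k\log d/d\to\kappa\in[0,\infty]$ and $d/k\to K\in[0,\infty]$.

(a) If $2\kappa p_1<1$, then $P_g(p)$ converges to the probability that the $g$th of independent exponentials with rates $1-\sqrt{2\kappa p_h}$ is the largest.

(b) If $2\kappa p_1\ge1$ and $K=\infty$, then $P_g(p)\to0$ whenever $p_g<p_1$.

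(c) If $K<\infty$, then $P_g(p)$ converges to the probability that $h=g$ maximizes

$$\log p_h-\frac K{2p_h}+\Gamma_h+\sqrt{K/p_h}\,N_h,$$

where the $\Gamma_h$ are standard Gumbel, the $N_h$ are standard normal, and all are independent. For $K=0$ this probability is $p_g$.

Moreover, for an arbitrary sequence $k=k(d)$,

$$R(d,k)\to0\quad\text{if and only if}\quad k=o(d)\ \text{ and }\ \liminf\frac{k\log d}d\ge\frac G2.\tag{10}$$

**Proof:** We have $m_g/k\to p_g$, so Lemma 3(b) lets us work with the $D_g^*$. Also,

$$(a_g/\tau_g)^2=2m_g\log m_g/d\to2\kappa p_g.$$

Part (a) follows from Lemma 4(c), and part (c) from Lemma 4(a).

In (b), all the $\tau_g$ tend to infinity and have the same order. Suppose $2\kappa p_1>1$. Then for some $c>0$ we have $\Delta_1\ge c\tau_1^2$ and $\Delta_1-\Delta_g\ge(\tau_g^2-\tau_1^2)/2\ge c\tau_1^2$, so (9) gives the claim. Suppose instead that $2\kappa p_1=1$. Then $D_g^*$ is tight by Lemma 4(c). Since $a_1/\tau_1\to1$, each of Lemma 4(a)–(c) forces $D_1^*\to\infty$ in probability. This proves (b), and in both cases $D_1^*\to\infty$.

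For sufficiency in (10), take any sequence of probability vectors and pass to a subsequence converging to some $p$. Its largest entry satisfies $p_1\ge1/G$. Classes with $p_g=p_1$ contribute $o(1)$ to the excess error. For $0<p_g<p_1$ the proof of (b) applies, because it used only $m_g/k\to p_g$. If $p_g=0$, there are two cases along subsequences. Either $m_g$ is bounded and its centroid depth is tight, or $m_g\to\infty$ and Lemmas 3(b) and 4(e) let us increase $m_g$ to $\lfloor kp_1/2\rfloor$. In both cases class $g$ loses to class 1.

For necessity, suppose the condition fails. Take $p_1$ slightly above $1/G$ and the other entries equal. Along some subsequence, either (a) applies, or (c) applies, or $k$ is bounded and $P_2(p)\ge p_2^k$. In each case $P_2(p)$ stays bounded away from zero. ∎

### 4.2. The Best Neighborhood Size

**Theorem 2:** Let $G=2$.

(a) If $k=o(d)$ and $\liminf k\log d/d>1$, then $R(d,k)\sim c_*\sqrt{k/d}$.

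(b) We have $\inf_kR(d,k)\sim c_*/\sqrt{\log d}$, and every sequence that attains this asymptotic value has $k\sim d/\log d$. For each $d$, a single distribution gives the lower bound for all $k$.

**Proof:** For $0\le t\le1$, let $\pi(t)=P_2(\frac{1+t}2,\frac{1-t}2)$, so that $R(d,k)=\sup_tt\,\pi(t)$. Write the counts as $m_{1,2}=k(1\pm\hat t)/2$, where $\hat t=t+O_P(k^{-1/2})$. Put $K=d/k$. Let $a$, $\tau=\sqrt{2K}$ and $\beta$ denote the values at $m=k/2$. If $k\to\infty$ and $t\to0$, then

$$\tau_{1,2}=\tau(1\pm\hat t)^{-1/2},\qquad\beta_{1,2}=\beta\pm\big(\tfrac12+o_P(1)\big)\tau\hat t+o_P(1).\tag{11}$$

*Small margins.* Suppose in addition that $\beta\to\infty$ and $\tau t$ is bounded. Since $\tau\le a=o(\sqrt k)$, we have $\tau\hat t=\tau t+o_P(1)$. Thus Lemma 4(a) applies to both classes, and with probability tending to one

$$D_1^*-D_2^*=\log\frac{1+\hat t}{1-\hat t}+\frac{\tau^2\hat t}{1-\hat t^2}+\Lambda_1-\Lambda_2+\frac{\sqrt2\,\tau N}{\sqrt{1-\hat t^2}}.$$

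It follows that

$$\pi(t)=\bar\Phi(t\sqrt K)+o(1).\tag{12}$$

For $\tau\to\infty$, this comes from dividing by $\sqrt2\,\tau$. For bounded $\tau$, both sides tend to $1/2$.

*Proof of (a).* Here $K\to\infty$, and eventually $K\le(1-\delta)\log d$ for some $\delta\in(0,1)$. Hence $\beta\to\infty$, and (12) holds uniformly for bounded $t\sqrt K$. It remains to control larger margins. We will show that for some $c,C>0$ depending on $\delta$,

$$\pi(t)\le Ce^{-ct\sqrt K}+Cd^{-c}\qquad(K^{-1/2}\le t\le1).\tag{13}$$

Since $\sqrt K\,d^{-c}\to0$, (12) and (13) together give $\sqrt K\,R(d,k)\to c_*$.

By Hoeffding's inequality, $\hat t\ge t/2$ except with probability $e^{-k/(8K)}$. For large $d$, every $m\ge(1-\delta/2)k/2$ has $\Delta\ge\frac\delta3\log d$.

Choose $w\in[\delta t/4,\delta t/2]$ such that $k(1\pm w)/2$ are integers. At these counts, $\Delta_1-\Delta_2\ge2Kw$ and $\tau_1,\tau_2\le2\sqrt K$. Lemma 4(d) with $y=Kw/2$ gives $P(D_2^*\ge D_1^*)\le Ce^{-w\sqrt K/4}$. By Lemma 4(e), the same bound holds at all counts with $\hat t\ge t/2$.

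If $m_2\ge d^{\delta/12}$, Lemma 3(b) transfers this bound to the true centroids at a cost of $O(d^{-c})$. If $m_2<d^{\delta/12}$, then no class 2 point has depth above $\frac\delta6\log d$, except with probability $d^{-\delta/12}$. The class 1 centroid exceeds that depth except with probability $O(d^{-c})$, by Lemma 3(b) and Lemma 4(d) with $y=\frac\delta{12}\log d$. This proves (13).

*Proof of (b).* Fix $u>0$ and let $t=u/\sqrt{\log d}$. We claim that for every sequence $k$,

$$\liminf\pi(t)\ge\bar\Phi(u).\tag{14}$$

If $k$ is bounded, the law of the labels tends to that of fair coin flips, so $\pi(t)\to1/2$. By passing to subsequences, we may otherwise assume that $k\to\infty$ and that one of three cases holds.

1. Suppose $\beta\to\infty$. Then eventually $K<\log(k/2)$, and hence $K\le\log d$. Now (12) gives (14).

2. Suppose $\beta\to-\infty$. Then eventually $k<d$, so $a\hat t=O_P(1)$ and $\tau\hat t=(a+|\beta|)\hat t=o_P(|\beta|)$. By (11), the two rates $|\beta_g|/\tau_g$ in Lemma 4(c) have ratio tending to one. Hence $\pi(t)\to1/2$.

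3. Suppose $\beta\to b\in\mathbb R$. Then $K\sim\log k\sim\log d$, and (11) gives $\beta_{1,2}\to b\pm u/\sqrt2$. Apply Lemma 4(b), and rotate the two limiting normals to their normalized difference and sum. This gives
$$\pi(t)\to P\big(S_-<0\ \big|\ |S_-|<S_+\big),$$
where $S_-\sim\mathcal N(u,1)$ and $S_+\sim\mathcal N(\sqrt2\,b,1)$ are independent. Both $P(S_-<0\mid|S_-|=v)=(1+e^{2uv})^{-1}$ and $P(S_+>v)$ decrease in $v$. By Chebyshev's association inequality, the limit is at least $P(S_-<0)=\bar\Phi(u)$.

Taking $u$ to maximize $u\bar\Phi(u)$ gives the lower bound, with a margin $t$ that does not depend on $k$. Part (a), with $k\sim(1+\delta)d/\log d$ and $\delta$ arbitrarily small, gives the upper bound.

Finally, suppose $k\log d/d\to\kappa\ne1$ along a subsequence. If $\kappa<1$, then $k$ is bounded or case 2 applies. Thus $\pi(t)\to1/2$ for every $u$, and $R(d,k)\sqrt{\log d}\to\infty$. If $\kappa>1$, part (a) excludes optimality when $k=o(d)$, and (10) excludes it otherwise. ∎

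### 4.3. Small Training Sets

In high dimensions, the limit in Lemma 1 may require an enormous training set. The next result shows that the preference for the more frequent class does not. It allows $n=d$.

**Theorem 3:** Let $X$ be uniform on the unit sphere of $\mathbb R^{d+1}$. Let $Y$ be independent of $X$, with fixed probabilities satisfying $p_1>p_g>0$ for $g\ne1$. Suppose that

$$k=o(d),\qquad\liminf\frac{2p_1k\log d}d>1,\qquad n/k\to\infty,\qquad n\le d^{O(1)}.$$

Then (1) returns class 1 with probability tending to one, so its error tends to $L^*$.

**Proof:** All events asserted below have probability tending to one. Take the test sample to be the first coordinate vector, and write $X_i=(\omega_i,r_iU_i)$ with $U_i$ a unit vector. Representing $X_i$ as a normalized Gaussian vector gives independent standard normals $T_i$ such that, uniformly in $i$,

$$T_i=O(\sqrt{\log d}),\qquad\sqrt d\,\omega_i=T_i+O(\log d/\sqrt d).$$

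Define $z_j$ by $\bar\Phi(z_j)=j/n$, and let $A=\mathbb E[T_1\mid T_1>z_k]$. Normal tail estimates give $z_k\to\infty$ and $z_k<A<z_k+1/z_k$, as well as

$$z_1^2=O(\log d),\qquad z_1^2-A^2=(2+o(1))\log d.\tag{15}$$

Let $\gamma=d^{-0.4}$. The number of $T_i$ above $z_k\pm\gamma$ has mean $k(1\mp\Theta(z_k\gamma))$ and standard deviation $O(\sqrt k)=o(k\gamma)$. So the neighborhood contains every sample with $T_i>z_k+2\gamma$, and none with $T_i<z_k-2\gamma$. Only $O_P(kz_k\gamma)$ samples lie between these levels. By Chebyshev's inequality, the average of $T_i$ over the class $g$ neighbors is $A+O_P(\gamma\log d)$.

Apply Lemma 2 to each class with $\alpha_{ij}=d\,\omega_i\omega_j$, conditionally on everything except the $U_i$. Put $\sigma_g=\sqrt{d/(kp_g)}$. The index $I_g$ of the class $g$ centroid then maximizes $AT_i+\sigma_gN_i$ over the class $g$ neighbors, to within $d^{-1/3}$. Give each non-neighbor a fresh normal $N_i$. All the $N_i$ are then independent standard normals, independent of the $T_i$ and the labels.

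Let $\sigma=\lambda\sigma_1$ for a constant $\lambda>1$, and put $\rho^2=A^2+\sigma^2$. If $\lambda$ is close enough to one, the hypothesis on $k$ and (15) give $\rho\le(1-c)z_1$ for some $c>0$. Let $J_g(\sigma)$ maximize $AT_i+\sigma N_i$ over all class $g$ training samples.

The variables $(AT_i+\sigma N_i)/\rho$ and $(\sigma T_i-AN_i)/\rho$ are independent standard normals. At the index $J_g(\sigma)$, the first is $z_1+O_P(1/z_1)$ and the second is still standard normal. Therefore

$$T_{J_g(\sigma)}=Az_1/\rho+O_P(\sigma/\rho).\tag{16}$$

Since $A\to\infty$, this exceeds $z_k+2\gamma$, so $J_g(\sigma)$ is a neighbor.

Now fix $g\ne1$ and choose two such multiples with $\sigma_1<\sigma<\sigma'<\sigma_g$. Let $\rho'$ correspond to $\sigma'$. By (6),

$$T_{I_1}\ge T_{J_1(\sigma)}-O(d^{-1/3}),\qquad T_{I_g}\le T_{J_g(\sigma')}+O(d^{-1/3}).$$

The leading terms in (16) differ by

$$Az_1\Big(\frac1\rho-\frac1{\rho'}\Big)\ge c'\,\frac{Az_1\sigma^2}{\rho^3}\ge c'\,\frac{A\sigma}\rho\cdot\frac\sigma\rho$$

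for some $c'>0$. Here $A\sigma/\rho\ge\min(A,\sigma)/\sqrt2\to\infty$, and $\rho/\sigma=O(\sqrt{\log d})$. The difference therefore dominates all the error terms, so $\omega_{I_1}>\omega_{I_g}$. ∎

## 5. Consistency

Theorem 1 lets the dimension grow. In a fixed dimension, the usual conditions $k\to\infty$ and $k/n\to0$ do not make (1) consistent.

**Theorem 4:** Fix $d\ge5$.

(a) For every distribution with a density, $L(d,k)$ converges as $k\to\infty$ to the limiting 1-NN error $1-\mathbb E\sum_g\eta_g(X)^2$.

(b) There are a two-class distribution with a density and a number $\epsilon_d>0$ such that, for every deterministic sequence $k_n=o(n)$, the excess error of (1) has lower limit at least $\epsilon_d$. One can take $\epsilon_d\sim c_*/\sqrt{\log d}$ as $d\to\infty$.

**Proof:** By Lemma 3(a), with probability tending to one as $k\to\infty$, every class that is present is represented by its deepest point. Rule (1) then returns the label of the nearest neighbor. Thus $P_g(p)\to p_g$, and (2) gives (a).

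For (b), let $X$ be uniform on a cube, with constant class probabilities $(1\pm t)/2$ and $0<t<1$. Since $k_n=o(n)$, the ball reaching the $(k_n+1)$th neighbor lies inside the cube with probability tending to one. Given such a ball, the rescaled neighborhood has exactly the law of Section 3.1. The excess error is therefore $t\,\pi(t)+o(1)$, with $\pi$ evaluated at $k=k_n$.

Let $\epsilon_d=\inf_kt\,\pi(t)$. This is positive, because every term is positive and the terms tend to $t(1-t)/2$. With $t$ chosen as in Theorem 2(b), we have $\epsilon_d\sim c_*/\sqrt{\log d}$. ∎

## 6. Discussion

We have shown that local centroids carry information about class frequencies, and measured how much of it rule (1) extracts. For two classes in high dimensions, the best-tuned rule has the worst-case error of a vote among $\log d$ neighbors, and it needs about $d/\log d$ neighbors to achieve this. Within the window, the effective number of votes is $d/k$. Enlarging the neighborhood therefore makes the decision noisier, which reverses the usual role of $k$ in local learning.

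The results are asymptotic, and the window is only a factor of order $\log d$ wide, so they do not give numerical predictions in moderate dimensions. The counting similarity on $\{0,1\}^d$ is the case $q=2$ up to an additive constant. However, Lemma 2 uses rotational symmetry, and it is open whether the same thresholds hold for binary features. It would also be interesting to learn what replaces $d$ for non-metric similarities.
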